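# Global minimum density power divergence estimators in normal linear regression are uniformly consistent exactly when least squares is

Claude

*Autonomous unpublished manuscript*

**Abstract:** The asymptotic theory of the minimum density power divergence estimator for independent non-homogeneous observations concerns some root of the estimating equation, with a fixed number of parameters and a bounded design. The estimator itself is the global minimizer of a non-convex function. We study this minimizer in the normal linear model with an arbitrary design and any number of coefficients. Let $\gamma_n$ be the expected largest error of the least squares fitted values. We prove that the fitted values of the estimator are uniformly consistent if and only if $\gamma_n\to0$, which is also necessary for any estimator whatever. Under this condition alone, every contrast is asymptotically normal with the classical variance. Uniform consistency and normality also hold for S- and MM-estimators with smooth losses. With a fixed or suitably concentrated scale, they persist when a constant fraction of the responses, below an explicit bound, is replaced at random positions by sufficiently distant outliers.

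**AMS 2000 subject classifications:** Primary 62F35; secondary 62J05, 62E20.

**Keywords and phrases:** Density power divergence, redescending M-estimator, fixed design, increasing dimension, gross errors.

## 1. Introduction

Ghosh and Basu [6] proposed to estimate a parameter shared by independent non-homogeneous observations by minimizing the average density power divergence (DPD) of Basu et al. [1]. In normal linear regression they obtained an efficiency that does not depend on the number of covariates, and a breakdown point of one half. Their examples show fits close to least squares computed after removing the outliers.

These findings concern different objects. The limit theorem holds for *some* sequence of roots, with fixed dimension and a bounded design. The breakdown theorem concerns the *global* minimizer when each observation is replaced by its distribution; so does the main result of its recent extension [9]. Neither describes the global minimizer in a large design with one response per row. A bounded loss allows that minimizer to abandon any small group of observations at a bounded cost, and a large design may contain very many such groups. We ask for which designs this does no harm.

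For normal errors the answer is exact. The fitted values of the global minimizer are uniformly consistent precisely when those of least squares are. No other condition is needed on the dimension, the size of the covariates, or their general position. Under the same condition all contrasts have the limit law found in [6]. With a fixed or suitably concentrated scale, the estimator also withstands a constant fraction of distant, randomly placed outliers.

The model is set out in Section 2 and the general theorem in Section 3. Section 4 treats joint estimation of the scale and gives the characterization. Section 5 discusses gross errors and the limits of the theory. Earlier work is compared in Section 6, and Section 7 concludes. All proofs are in the Appendix.

## 2. The model and the estimator

Let $X$ be a fixed $n\times p$ matrix of rank $p$, with rows $x_i^T$. Both $X$ and $p$ may change arbitrarily with $n$. Each index belongs to a set $O$ independently with a fixed probability $\epsilon\ge0$. Let $e=(e_1,\dots,e_n)$ be standard normal and independent of $O$. We observe

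$$y_i=x_i^T\beta+\sigma e_i\quad(i\notin O),\qquad |y_i-x_i^T\beta|\ge L_n\sigma\quad(i\in O).\tag{2.1}$$

Subject to this inequality the outliers are arbitrary, and may depend on $O$ and $e$. The case $\epsilon=0$ is the normal linear model.

For $\alpha>0$, the minimum DPD estimator of $(\beta,\sigma)$ minimizes

$$s^{-\alpha}\Big[\frac{\alpha}{(1+\alpha)^{3/2}}-\frac1n\sum_{i=1}^n e^{-\alpha(y_i-x_i^Tb)^2/(2s^2)}\Big]\tag{2.2}$$

over $(b,s)$. This is a positive multiple of equation (6.2) of [6]. At a given scale $\hat s$, the coefficients therefore minimize

$$\sum_{i=1}^n\rho\Big(\frac{y_i-x_i^Tb}{\hat s}\Big)\tag{2.3}$$

with $\rho(x)=1-e^{-\alpha x^2/2}$.

We call a loss $\rho$ *regular* if:

- it is even and nondecreasing on $[0,\infty)$, with $\rho(0)=0$ and $\rho(\infty)=1$;
- $\rho''$ exists and is Lipschitz;
- $(1+|x|)^3(|\rho'|+|\rho''|+|\rho'''|)$ is essentially bounded.

The DPD loss and Tukey's bisquare are regular.

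Write $P=X(X^TX)^{-1}X^T$, and define

$$h_n=\max_iP_{ii},\qquad \gamma_n=E\|Pe\|_\infty .$$

Thus $\sigma\gamma_n$ is the expected largest error of the least squares fitted values on clean data.

**Remark 2.1.** The $j$-th largest leverage is at most $\min(h_n,p/j)$. The usual bound for Gaussian maxima then gives

$$\sqrt{2h_n/\pi}\le\gamma_n\le C\sqrt{h_n\log(2+p/h_n)} .$$

For bounded $p$, therefore, $\gamma_n\to0$ is Huber's condition $h_n\to0$. In general it follows from $h_n\log(2p)\to0$, and so permits $p=o(n/\log n)$ when $h_n=O(p/n)$. It is strictly weaker than $h_n\log(2p)\to0$. In a one-way layout with group sizes $d_1\le\dots\le d_p$, it amounts to $\max_j\log(j+1)/d_j\to0$.

## 3. Asymptotic properties of the global minimizer

We use the following assumptions.

**(A1)** $\gamma_n\to0$.

**(A2)** $\hat s/\sigma=s_n+O_P(n^{-1/2})$ for some constants $s_n\to s_0\in(0,\infty)$.

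**(A3)** $\epsilon<m/(1+m)$, where $m=1-E\rho(e_1/s_0)$.

**(A4)** If $\epsilon>0$, then $L_n\to\infty$ and $\sqrt n\,\sup_{|x|\ge cL_n}|\rho'(x)|\to0$ for every $c>0$.

**Theorem 3.1.** *Let $\rho$ be regular and let (A1)–(A4) hold in the model (2.1). With probability tending to one, (2.3) attains its minimum over $\mathbb R^p$. Every measurable choice $\hat\beta$ of a global minimizer has the following properties.*

*(i) $\max_i|x_i^T(\hat\beta-\beta)|/\sigma\to0$ in probability.*

*(ii) For every sequence of nonzero vectors $a_n\in\mathbb R^p$,*

$$\frac{a_n^T(\hat\beta-\beta)}{\sigma\{a_n^T(X^TX)^{-1}a_n\}^{1/2}}\ \xrightarrow{\mathcal D}\ N\Big(0,\ \frac{E\psi_0(e_1)^2}{(1-\epsilon)\{E\psi_0'(e_1)\}^2}\Big),\qquad \psi_0(x)=\frac{d}{dx}\rho(x/s_0).$$

*If $\epsilon=0$ and $\hat s$ is non-random, the minimizer is unique with probability tending to one.*

**Remark 3.1.** Assumption (A2) covers a fixed scale, as in Section 5 of [6]. It also allows an estimated scale whose bias is much larger than $n^{-1/2}$. This matters when $p$ is large.

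**Remark 3.2.** For the bisquare, (A4) only requires $L_n\to\infty$. For the DPD loss it holds when $L_n^2/\log n\to\infty$. It plays the role of the singularity condition (BP1) of [6]. Some separation is needed, because contamination near the model causes bias that no estimator can remove.

## 4. Application: Normal linear regression with unknown scale

**Theorem 4.1.** *Fix $\alpha>0$ and let $\epsilon=0$. For any sequence of designs the following are equivalent.*

*(a) $\gamma_n\to0$.*

*(b) Some estimator $T_n$, which may use the value of $\sigma$, satisfies $\sup_\beta P_\beta(\|X(T_n-\beta)\|_\infty>t\sigma)\to0$ for every $t>0$.*

*(c) With probability tending to one, (2.2) has a global minimizer, and every measurable choice $(\hat\beta,\hat\sigma)$ satisfies $\|X(\hat\beta-\beta)\|_\infty/\sigma\to0$ in probability.*

*When these hold, $\hat\sigma/\sigma\to1$ in probability, and for all nonzero $a_n$,*

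$$\frac{a_n^T(\hat\beta-\beta)}{\sigma\{a_n^T(X^TX)^{-1}a_n\}^{1/2}}\ \xrightarrow{\mathcal D}\ N\Big(0,\ \Big(1+\frac{\alpha^2}{1+2\alpha}\Big)^{3/2}\Big).$$

The efficiencies for $\hat\beta$ in Table 1 of [6] thus belong to the global minimizer, in every design for which uniform consistency is possible at all.

The S-scale [15] of a loss $\rho$ is a solution $\hat s$ of

$$\inf_b\ \frac1n\sum_i\rho\Big(\frac{y_i-x_i^Tb}{\hat s}\Big)=E\rho(e_1).$$

Minimizing (2.3) at this scale gives the S-estimator if the same loss is used, and an MM-estimator [20] if a second loss is used.

**Corollary 4.2.** *Let $\epsilon=0$ and $\gamma_n\to0$. The S-scale of a regular loss satisfies (A2) with $s_0=1$. Hence Theorem 3.1 applies to S- and MM-estimators with regular losses.*

## 5. Gross errors and the limits of the theory

The comparison made empirically in Section 7 of [6] can now be made exact.

**Corollary 5.1.** *Suppose that $\gamma_n\to0$, $L_n^2/\log n\to\infty$ and*

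$$\epsilon<\frac1{1+\sqrt{1+\alpha}}.$$

*Let $\hat\beta$ be the global minimum DPD estimator with the scale fixed at $\sigma$. Then, with probability tending to one,*

$$\{i:|y_i-x_i^T\hat\beta|>L_n\sigma/2\}=O .$$

*Least squares on the remaining observations then coincides with least squares on the uncontaminated ones.*

Every $\epsilon<1/2$ is covered by taking $\alpha$ small.

**Remark 5.1.** The bound in (A3) cannot be raised. In the location model, put all outliers at one distant point. The average loss tends to $1-(1-\epsilon)m$ near the true value and to $1-\epsilon$ at that point. The latter is smaller when $\epsilon>m/(1+m)$. This is the threshold of Huber [8]. The value $1/2$ in [6] relies on their condition (BP3), which excludes concentrated contamination.

One might hope that $h_n\to0$ suffices for a single contrast, as it does for least squares. It does not.

**Proposition 5.2.** *Let $\rho$ be regular, $\epsilon=0$ and $\hat s=\sigma$. There are designs with $h_n\to0$ and $h_n\log p$ bounded, contrasts $a_n$, and a choice of global minimizer, for which the ratio in Theorem 3.1(ii) diverges in absolute value in probability.*

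## 6. Comparison with earlier work

Huber [7] began the study of robust regression with increasing dimension. Yohai and Maronna [21], Portnoy [14] and Mammen [12] treated convex losses or suitable roots, with polynomial restrictions on the dimension or leverage. Lei, Bickel and El Karoui [10] allowed $p$ proportional to $n$ for convex losses, under further design conditions, using Gaussian functional inequalities.

For global minimizers of bounded losses in fixed designs, the closest results are those of Davies [4] and Smucler [17]. Smucler proves normality essentially when $p^3/n\to0$, under additional design conditions and for more general errors than ours. Mei, Bai and Montanari [13] study non-convex losses with random covariates and a bounded parameter set. We know of no earlier necessary and sufficient design condition for these estimators.

Several ingredients of our proof have precedents. Lemma A.1 is a qualitative counterpart of Rudelson's inequality [16], with $\gamma_n$ in place of a logarithm of the dimension. Its proof combines Talagrand's contraction argument [18] with an interpolation idea of van Handel [19]. The change of measure is the PAC-Bayesian one [2], and the leverage identity in Lemma A.2 is in the spirit of [3].

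The main new step is the choice of prior in Lemma A.2. It is the law of the least squares error computed from a sparse random subsample. If the subsample misses the observations that a competing fit abandons, this error can imitate that fit, however distant, at a small cost in entropy.

## 7. Concluding remarks

For uniform consistency in the normal linear model, a bounded loss requires nothing of the design beyond what least squares requires. The proof uses normality through symmetry and Gaussian concentration, and we have not treated other error laws. Joint estimation of the scale is covered only for clean data. We prove no limit law for $\hat\sigma$, and give no algorithm for the global minimum under contamination.

## Appendix A: Proofs of the results

### A.1. Notation and standard facts

By equivariance we take $\beta=0$, $\sigma=1$ and $X^TX=I_p$. We write $h=h_n$ and $\gamma=\gamma_n$, and assume $\gamma\to0$ throughout Sections A.2–A.6. Let $V$ be the column space of $X$. Then $h\to0$, $p\le nh$, $|P_{ij}|\le h$, and $\|v\|_\infty\le\sqrt h\|v\|$ on $V$.

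Functions and products act on vectors coordinatewise. Put

$$\phi(x)=\min(1,x^2),\qquad r(v)=\sum_i\phi(v_i).$$

Let $\chi$ be the continuous odd function equal to $x$ on $[0,1]$, to $2-x$ on $[1,2]$, and to $0$ beyond. Note that $\chi^2\le\phi$. Shrinking $v$ until its largest coordinate has modulus $\delta$ shows that, for $v\in V$ and $0<\delta\le1$,

$$\|v\|_\infty\ge\delta\quad\Longrightarrow\quad r(v)\ge\delta^2/h.\tag{A.1}$$

Terms written $o_P(1)$ never depend on $v$. We use three standard facts; see [11, Chapters 1, 3 and 4] and [2].

**(F1)** Let $\xi_i$ be independent and centered, with $|\xi_i|\le K$. If $f$ is 1-Lipschitz and $f(0)=0$, symmetrization, contraction and comparison with Gaussian variables give

$$E\sup_{\|z\|_1\le M}\Big|\sum_i\xi_if((Pz)_i)\Big|\le CK\gamma M .$$

In particular $E\|P\xi\|_\infty\le CK\gamma$. Also, a convex $\Lambda$-Lipschitz function of $\xi$ exceeds its mean by $t$ with probability at most $C\exp\{-ct^2/(K\Lambda)^2\}$.

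**(F2)** A real $\Lambda$-Lipschitz function of $e$ has variance at most $\Lambda^2$. Let $F$ be odd and $\Lambda$-Lipschitz on a symmetric subset of $\mathbb R^n$, with values in a subspace. Kirszbraun's theorem, followed by taking the odd part, extends $F$ to $\mathbb R^n$ with the same properties. Gaussian concentration then gives

$$E\exp\langle a,F(e)\rangle\le\exp(\Lambda^2\|a\|^2/2).$$

If the subspace is $V$, then $E\|F(e)\|_\infty\le\pi\Lambda\gamma/2$. Indeed, the Maurey–Pisier inequality bounds this expectation by $(\pi/2)E\|\nabla F(e)e'\|_\infty$, with $e'$ an independent copy of $e$. Given $e$, the vector $\nabla F(e)e'$ is centered Gaussian with covariance at most $\Lambda^2P$.

**(F3)** Let $\Pi$ be a fixed probability measure, and let $Y$ be a random function with $Ee^{Y(x)}\le1$ for all $x$. With probability at least $1-\eta$, simultaneously for all $Q$,

$$\int Y\,dQ\le KL(Q\|\Pi)+\log(1/\eta).$$

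### A.2. A matrix law of large numbers

**Lemma A.1.** *If the $\xi_i$ are independent, centered and bounded by a fixed $K$, then $\|P\,\mathrm{diag}(\xi)P\|\to0$ in probability.*

*Proof.* For $v\in V$ and $t>0$ define

$$N_t=\min\{\|z\|_1:\|v-Pz\|_\infty\le t\},\qquad G(t)=\min\{\tfrac12\|u\|^2:u\in V,\ \|v-u\|_\infty\le t\}.$$

The function $G$ is convex and nonincreasing. By the Lagrange conditions its minimizer is $P(\lambda^+-\lambda^-)$ with $\lambda^\pm\ge0$, and $-\sum_i(\lambda_i^++\lambda_i^-)$ is a subgradient of $G$ at $t$. Hence $N_t\le-G'(t)$ almost everywhere, and

$$\int_0^\infty N_t\,dt\le\tfrac12\|v\|^2.\tag{A.2}$$

Let $f(x)=(1-\big||x|-2\big|)_+$, and fix $0<\eta<1/2$. Let $Z_M$ be the supremum of $|\sum_i\xi_if((Pz)_i)|$ over all $z$ such that $\|z\|_1\le M$ and at most $M$ coordinates of $Pz$ exceed one in modulus.

If $M<1/h$, then $Z_M=0$. In general $Z_M$ is a convex $\sqrt M$-Lipschitz function of $\xi$, with mean at most $CK\gamma M$. Apply (F1) and sum over dyadic $M\ge1/h$. With probability tending to one, for all $z$,

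$$\Big|\sum_i\xi_if((Pz)_i)\Big|\le2\eta^2\big(\|z\|_1+\#\{i:|(Pz)_i|>1\}\big).$$

Given $v$ and $t$, choose $z$ with $\|v/t-Pz\|_\infty\le\eta$ and $\|z\|_1=N_{\eta t}/t$. Writing $n_t=\#\{i:|v_i|>t/2\}$, we obtain

$$\Big|\sum_i\xi_if(v_i/t)\Big|\le(K\eta+2\eta^2)n_t+2\eta^2N_{\eta t}/t .$$

Multiply by $t$ and integrate. We have $\int_0^\infty f(x/t)\,t\,dt=c_0x^2$ with $c_0>0$, and $\int_0^\infty n_t\,t\,dt=2\|v\|^2$. Together with (A.2), these give

$$c_0\Big|\sum_i\xi_iv_i^2\Big|\le(2K\eta+4\eta^2+\eta)\|v\|^2\qquad(v\in V).$$

Since $\eta$ is arbitrary, the lemma follows. □

### A.3. The subsample prior

**Lemma A.2.** *Fix $0<\eta<1$ and $T\ge1$. For all large $n$ and every $\lambda>0$, there is a probability measure $\Pi$ on $V$ with the following property. For each $v\in V$ with $\|v\|^2\le1/\lambda$, there are random vectors $u,w\in V$ such that:*

*(a) the law $Q$ of $v+u+w$ satisfies $KL(Q\|\Pi)\le2+\eta r(v)$;*

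*(b) $\|u\|_\infty\le\eta$;*

*(c) $(u,w)$ has the same law as $(-u,-w)$, and given $u$, the vector $w$ is a mixture of centered Gaussian vectors;*

*(d) $E\sum_{i:|v_i|\le T}\phi(w_i)\le\eta r(v)$.*

*Proof.* Put $q=\eta/(T^2+2)$, and for a set $S$ of indices let $A_S=\lambda I_p+\sum_{i\in S}x_ix_i^T$. Let $R$ contain each index independently with probability $q$. Define $\Pi$ as the law of $Xb$, where $b\sim N(0,A_R^{-1})$ given $R$.

Write $v=Xb_0$, and put $D=\{i:|v_i|>T\}$ and $S=R\setminus D$. Then $|D|\le r(v)$ and $\sum_{i\notin D}v_i^2\le T^2r(v)$. Given $R$, take independent vectors

$$b_1\sim N(0,A_R^{-1}),\qquad b_2\sim N(0,A_S^{-1}-A_R^{-1}),$$

and put $u=Xb_1$, $w=Xb_2$.

By Lemma A.1, the event $G_1=\{\sum_{i\in R}x_ix_i^T\succeq(q/2)I_p\}$ has probability tending to one. On it, $E(\|u\|_\infty\mid R)\le\sqrt{2/q}\,\gamma$. So $G=G_1\cap\{\|u\|_\infty\le\eta\}$ has probability at least $1/2$ for large $n$, uniformly in $\lambda$ and $v$. We take the law of $(u,w)$ conditional on $G$. Properties (b) and (c) are immediate.

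Before conditioning, the log density of $(S,b_0+b_1+b_2)$ with respect to the law of $(R,b)$ is

$$-|D|\log(1-q)+\tfrac12b_0^TA_Sb_0+b_0^TA_S(b_1+b_2).$$

Conditioning multiplies the density by at most two, and the last term still has mean zero by symmetry. Therefore

$$KL(Q\|\Pi)\le\log2+2q\,r(v)+\tfrac12+qT^2r(v),$$

which proves (a).

For (d), put $\tau_i(S)=x_i^TA_S^{-1}x_i$ and $\ell_i(S)=\tau_i(S\cup\{i\})$. If $i\notin S$, then $\ell_i(S)=\tau_i(S)/(1+\tau_i(S))$. On $G_1$ we have $\tau_i(R)\le2h/q\le1$ for large $n$. It follows that, on $G_1$ and for $i\notin D$,

$$E\{\phi(w_i)\mid R\}\le\min\{1,\tau_i(S)-\tau_i(R)\}\le6\{\ell_i(S)-\ell_i(R)\}.$$

The last difference is always nonnegative, and it does not depend on whether $i\in R$. Moreover,

$$\sum_{i\in S}\tau_i(S)=p-\lambda\,\mathrm{tr}A_S^{-1}\le p-\lambda\,\mathrm{tr}A_R^{-1}=\sum_{i\in R}\tau_i(R).$$

Taking unconditional expectations,

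$$\begin{aligned}
\sum_{i\notin D}E\{\ell_i(S)-\ell_i(R)\}&=\frac1qE\sum_{i\in S}\{\tau_i(S)-\tau_i(R)\}\le\frac1qE\sum_{j\in R\cap D}\tau_j(R)\\
&=\sum_{j\in D}E\ell_j(R)\le|D|\{2h/q+P(G_1^c)\}.
\end{aligned}$$

The left side of (d) is at most twelve times this bound, which is at most $\eta r(v)$ for large $n$. □

### A.4. Uniform estimates over the whole column space

**Lemma A.3.** *Fix $K\ge2$ and $0<\delta\le1$. Each of the following quantities is bounded in modulus by $o_P(1)\,r(v)$, simultaneously for all $v\in V$.*

*(i) $\sum_if_i(v_i)$, where the $f_i$ are independent random functions with $Ef_i(x)=0$. Each is bounded by $K$, is $K$-Lipschitz, vanishes on $[-\delta,\delta]$, and takes a single value on $\{|x|\ge K\}$.*

*(ii) $\langle\Xi,\chi(v)\rangle$, where $\Xi\perp V$, $E\exp\langle a,\Xi\rangle\le\exp(K\|a\|^2)$ for all $a$, and $P(\|\Xi\|_\infty\le K)\to1$.*

*(iii) $\sum_i\xi_i\chi(v_i)^2$, where the $\xi_i$ are as in Lemma A.1.*

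*Proof.* If $\|v\|_\infty<\delta$, the first two quantities vanish and the third is covered by Lemma A.1. So assume $\|v\|_\infty\ge\delta$, and write $r=r(v)$.

Fix $\eta\le\delta/4$, and apply Lemma A.2 with $T=K/\eta$ and $\|v\|^2\le1/\lambda$. Put $v^*=v+u+w$, and let $E_*$ denote expectation over $(u,w)$. Constants $C$ depend only on $K$ and $\delta$.

*Approximation.* Define $d=\chi(v^*)-\chi(v)-u$. We claim that

$$E_*\sum_i|f_i(v_i^*)-f_i(v_i)|\le C\sqrt\eta\,r,\qquad E_*\#\{i:|v_i^*|>\delta\}\le Cr,\tag{A.3}$$

$$\|E_*\chi(v^*)-\chi(v)\|_1\le C\sqrt\eta\,r,\qquad E_*\|d\|^2\le C\eta r.\tag{A.4}$$

We divide the coordinates into three classes.

Suppose $|v_i|>T$. There are at most $r$ such coordinates. A normal density at distance $t$ from its mean is at most $1/(t\sqrt{2\pi e})$, whatever its variance. Hence (b) and (c) give $P_*(|v_i^*|<K)\le\eta$. Outside this event, $f_i(v_i^*)=f_i(v_i)$ and $\chi(v_i^*)=\chi(v_i)=0$.

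Suppose $\delta/2<|v_i|\le T$. There are at most $4r/\delta^2$ such coordinates. Each difference above, including $d_i$, is at most $C\{\eta+\min(1,|w_i|)\}$ in modulus. Apply (d), with the Cauchy–Schwarz inequality for the first moments.

Suppose $|v_i|\le\delta/2$. Then $|v_i^*|>\delta$ requires $|w_i|>\delta/4$, and otherwise $f_i(v_i^*)=f_i(v_i)=0$. Also $|d_i|\le2\min(1,|w_i|)$. On $\{|w_i|\le1/4\}$ we have $\chi(v_i^*)-\chi(v_i)=u_i+w_i$, whose integral over this event is zero by (c). Thus $|E_*\chi(v_i^*)-\chi(v_i)|\le CE_*\phi(w_i)$. Applying (d) completes the proof of (A.3) and (A.4).

*Change of measure.* By (A.1) and (a), the right side of (F3) is at most $2\eta r$ for large $n$. We apply (F3) a bounded number of times, with $\theta=\pm\sqrt\eta$.

For (i), Hoeffding's lemma allows

$$Y(x)=\theta\sum_if_i(x_i)-\tfrac12\theta^2K^2\,\#\{i:|x_i|>\delta\}.$$

Together with (A.3), this gives $|\sum_if_i(v_i)|\le C\sqrt\eta\,r$.

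For (ii), let $\pi(x)$ be the Euclidean projection of $\chi(x)$ on $\{z\in V:\|z\|_\infty\le1\}$, and put $\zeta(x)=\chi(x)-\pi(x)$. Then $\|\zeta(x)\|_\infty\le2$. Since $u$ belongs to the set on which we project,

$$\|\zeta(v^*)\|\le\|\chi(v)\|+\|d\|,\qquad E_*\|\zeta(v^*)\|^2\le Cr .$$

We have $\langle\Xi,\chi(x)\rangle=\langle\Xi,\zeta(x)\rangle$. Take $Y(x)=\theta\langle\Xi,\zeta(x)\rangle-K\theta^2\|\zeta(x)\|^2$ and use (A.4). On $\{\|\Xi\|_\infty\le K\}$ this gives $|\langle\Xi,\chi(v)\rangle|\le C\sqrt\eta\,r$.

For (iii), write $\zeta=\zeta(v^*)$ and $z=\pi(v^*)-u\in V$. Then $\chi(v)=\zeta+z-d$ and $E_*\|z\|^2\le Cr$. By (A.4), the quantity in (iii) differs by at most $C\sqrt\eta\,r$ from

$$E_*\Big\{\sum_i\xi_i\zeta_i^2+2\langle P(\xi\zeta),z\rangle+\sum_i\xi_iz_i^2\Big\}.$$

The last term is $o_P(1)r$ by Lemma A.1. The first is at most $C\sqrt\eta\,r$ in modulus, on taking $Y=\theta\sum_i\xi_i\zeta_i^2-2\theta^2K^2\|\zeta\|^2$.

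For the middle term, fix $\zeta$ with $\|\zeta\|_\infty\le2$, and put $c=1/(16K^2)$. Introduce an independent standard normal vector $e'$. Hoeffding's lemma gives

$$\begin{aligned}
Ee^{c\|P(\xi\zeta)\|^2}&=Ee^{\sqrt{2c}\langle Pe',\xi\zeta\rangle}\le Ee^{cK^2\sum_i\zeta_i^2(Pe')_i^2}\\
&=\det\{I-2cK^2P\,\mathrm{diag}(\zeta^2)P\}^{-1/2}\le e^{2cK^2h\|\zeta\|^2}.
\end{aligned}$$

Hence (F3) yields $E_*\|P(\xi\zeta)\|^2\le C(\eta+h)r$. By the Cauchy–Schwarz inequality, the middle term is at most $C\sqrt{\eta+h}\,r$ in modulus.

All three quantities are therefore at most $C\sqrt\eta\,r(v)$, for all $\|v\|^2\le1/\lambda$, with probability at least $1-C\eta-o(1)$. The $o(1)$ term does not depend on $\lambda$. Let $\lambda\downarrow0$, and recall that $\eta$ is arbitrary. □

### A.5. A root close to the true value

Write $\rho_s(x)=\rho(x/s)$. For $s$ near $s_0$, regularity implies that the derivatives of $(x,s)\mapsto\rho_s(x)$ of orders one to three are essentially bounded. Put

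$$\psi=\rho_{s_n}',\qquad I_i=1\{i\notin O\},\qquad J=(1-\epsilon)E\psi'(e_1)=(1-\epsilon)E\{e_1\psi(e_1)\}.$$

The number $J$ is bounded away from zero.

**Lemma A.4.** *There are random vectors $\tilde v\in V$ and $\Xi\perp V$ with the following properties. Given $O$, they are odd $C$-Lipschitz functions of $e$. Further, $\|\tilde v\|_\infty=o_P(1)$, and with probability tending to one,*

$$\Xi_i=I_i\psi(e_i-\tilde v_i)\qquad\text{for all }i.$$

*For any non-random unit vectors $c\in V$,*

$$J\langle c,\tilde v\rangle=\sum_ic_iI_i\psi(e_i)+o_P(1).\tag{A.5}$$

*Proof.* By Lemma A.1, we can choose $\delta_n\to0$ such that $\gamma/\delta_n\to0$ and the event

$$\mathcal G=\{\|P\,\mathrm{diag}(I_i\psi'(e_i)-J)P\|\le\delta_n\}$$

has probability tending to one. Let $\tau$ denote truncation to $[-\delta_n,\delta_n]$, let $K=\sup|\psi'|$, and define

$$\Phi_i(e,x)=I_i\psi(e_i-\tau(x))-K(x-\tau(x)).$$

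The difference quotients of $-\Phi_i$ in $x$ lie in $[I_i\psi'(e_i)-C\delta_n,K]$. On $\mathcal G$, for large $n$, the map $v\mapsto-P\Phi(e,v)$ is therefore the gradient of a $(J/2)$-strongly convex function on $V$. Let $\tilde v$ be its unique zero, and put $\Xi=\Phi(e,\tilde v)$.

Fix $O$. The set $\mathcal G$ is symmetric in $e$, and both vectors are odd. For $e,e'\in\mathcal G$, with corresponding zeros $\tilde v,\tilde v'$, strong convexity gives

$$\tfrac12J\|\tilde v-\tilde v'\|\le\|\Phi(e,\tilde v')-\Phi(e',\tilde v')\|\le K\|e-e'\|.$$

Thus both vectors are $C$-Lipschitz on $\mathcal G$. Extend them by (F2). Then $E\|\tilde v\|_\infty\le C\gamma$, so $\mathcal G'=\mathcal G\cap\{\|\tilde v\|_\infty\le\delta_n\}$ has probability tending to one. On $\mathcal G'$ the truncation is inactive.

For $e,e'\in\mathcal G'$, subtract the two root equations:

$$0=P[I\psi(e-\tilde v)-I\psi(e-\tilde v')]+P[I\psi(e-\tilde v')-I\psi(e'-\tilde v')].$$

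The first term differs from $-J(\tilde v-\tilde v')$ by at most $C\delta_n\|\tilde v-\tilde v'\|$ in norm. The second differs from $P[I\psi(e)-I\psi(e')]$ by at most $C\delta_n\|e-e'\|$.

Hence $J\tilde v-P[I\psi(e)]$ is odd and $C\delta_n$-Lipschitz on $\mathcal G'$. By (F2), the inner product of its extension with $c$ has mean zero and variance at most $C\delta_n^2$. This proves (A.5). □

### A.6. Proof of Theorem 3.1

Write $H_s(v)=\sum_i\rho_s(y_i-v_i)$. Until Step 2, $\rho$ stands for $\rho_{s_n}$.

*Step 1: growth at the scale $s_n$.* We show that, for some $c>0$, with probability tending to one,

$$H_{s_n}(\tilde v+v)-H_{s_n}(\tilde v)\ge c\,r(v)-\kappa_n\sqrt{r(v)}\qquad\text{for all }v\in V.\tag{A.6}$$

Here $\kappa_n\to0$, and $\kappa_n=0$ if $\epsilon=0$.

Define $B(t,x)=\rho(t-x)-\rho(t)+\psi(t)\chi(x)$. Taylor's formula for $|x|\le1$, and the Lipschitz bounds otherwise, give

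$$|B(t,x)-B(t',x)|\le C|t-t'|\phi(x).$$

The clean observations therefore contribute

$$\sum_iI_iB(e_i,v_i)-\langle\Xi,\chi(v)\rangle+o_P(1)r(v)$$

to the left side of (A.6). By Lemma A.4, (F2) and Lemma A.3(ii), the inner product is $o_P(1)r(v)$.

Choose a constant $K_0\ge2$, and let $\omega(x)=\min\{1,(|x|-K_0)_+\}$. For $|x|\ge K_0$,

$$B(t,x)\ge B_\infty(t):=\rho((K_0-|t|)_+)-\rho(t).$$

An outlier contributes at least

$$-\omega(v_i)-(K_0+1)\sqrt{\phi(v_i)}\,\sup_{|x|\ge L_n/2}|\psi(x)|.$$

By (A4) and the Cauchy–Schwarz inequality, the second terms sum to at least $-\kappa_n\sqrt{r(v)}$ with $\kappa_n\to0$. It remains to bound $\sum_iF_i(v_i)$ from below, where

$$F_i(x)=I_i\{(1-\omega(x))B(e_i,x)+\omega(x)B_\infty(e_i)\}-(1-I_i)\omega(x).$$

Let $\mu(x)=EB(e_1,x)=E\rho(e_1-x)-E\rho(e_1)$. This function is even, and $\mu''(0)=E\psi'(e_1)>0$. With $\varphi$ the standard normal density,

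$$\mu'(x)=\int_0^\infty\psi(t)\{\varphi(t-x)-\varphi(t+x)\}\,dt>0\qquad(x>0).$$

Hence $\mu\ge c_1\phi$ for some $c_1>0$, uniformly for $s_n$ near $s_0$. By (A3), we can fix $K_0$ so large that $(1-\epsilon)EB_\infty(e_1)-\epsilon$ stays above a positive constant. Consequently $EF_i(x)\ge2c\,\phi(x)$ for some $c>0$.

Now write

$$F_i(x)-EF_i(x)=\tfrac12\{I_i\psi'(e_i)-J\}\chi(x)^2+f_i^0(x).$$

The first part is handled by Lemma A.3(iii). The functions $f_i^0$ are independent, centered, uniformly bounded and uniformly Lipschitz. Each takes a single value on $\{|x|\ge K_0+1\}$ and satisfies $|f_i^0(x)|\le C|x|^3$.

Multiply $f_i^0$ by a Lipschitz cutoff that vanishes on $[-\delta,\delta]$ and equals one outside $[-2\delta,2\delta]$, where $\delta\le1/2$. This changes the sum by at most $C\delta r(v)$, and Lemma A.3(i) applies to the result. Thus

$$\sum_iF_i(v_i)\ge\{2c-C\delta-o_P(1)\}\,r(v).$$

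A small fixed $\delta$ gives (A.6). This also proves the assertion of uniqueness.

*Step 2: changing the scale.* Let $t$ be any random sequence tending to zero in probability, and put $k=\rho_{s_n+t}-\rho_{s_n}$. The functions $k,k',k''$ are bounded by $C|t|$, so

$$k(a-x)-k(a)=-k'(a)\chi(x)+O(|t|)\phi(x).$$

Let $\dot\psi=\partial_s\rho_s'$ at $s=s_n$. This function is odd, bounded and Lipschitz, and it vanishes at infinity. Uniformly in $i$,

$$k'(y_i-\tilde v_i)=t\{W_i+o_P(1)\},\qquad W_i=I_i\dot\psi(e_i).$$

The $W_i$ are independent, centered and bounded. By (F1) and Hoeffding's lemma, $W-PW$ satisfies the conditions of Lemma A.3(ii). Also $\|PW\|=O_P(\sqrt p)=o_P(\sqrt n)$. Since $r(v)\le n$, we obtain

$$|\langle W,\chi(v)\rangle|\le o_P(1)\sqrt{n\,r(v)}.$$

Combining these estimates with (A.6), with probability tending to one and for all $v\in V$,

$$H_{s_n+t}(\tilde v+v)-H_{s_n+t}(\tilde v)\ge\tfrac c2r(v)-\{\kappa_n+o_P(1)|t|\sqrt n\}\sqrt{r(v)}.\tag{A.7}$$

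*Step 3: conclusion.* Take $t=\hat s-s_n=O_P(n^{-1/2})$. By (A.7), every $v$ with $H_{\hat s}(\tilde v+v)\le H_{\hat s}(\tilde v)$ has $r(v)=o_P(1)$. When $r(v)<1$ it equals $\|v\|^2$. So this sublevel set is compact, the minimum is attained, and

$$\|X\hat\beta-\tilde v\|=o_P(1).$$

Part (i) follows from Lemma A.4. For part (ii), use (A.5) with $c=Xa_n/\|a_n\|$. Since $\|c\|_\infty\le\sqrt h\to0$, Lindeberg's theorem applies. □

### A.7. Proof of Theorem 4.1 and Corollary 4.2

Here $\epsilon=0$.

*(c) implies (b).* Choose the minimizer as the least squares estimator plus a measurable function of the least squares residuals. The law of its error does not depend on $\beta$.

*(b) implies (a).* Least squares is minimax for the loss $1\{\|X(b-\beta)\|_\infty>t\}$, by Anderson's lemma and normal priors with variance tending to infinity. Hence $\|Pe\|_\infty\to0$ in probability. This forces $h\to0$. The variance of $\|Pe\|_\infty$ is at most $h$, so $\gamma\to0$.

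*(a) implies (c) and the limit law.* We verify (A2) with $s_0=1$, both for the DPD scale and for the S-scale.

The level sets of $(x,y)\mapsto\rho_s(y-x^Tb)$ are slabs, which form a class of Vapnik–Chervonenkis dimension $O(p)$. Symmetrization and the entropy integral give $\sup_{s,v}|H_s(v)-EH_s(v)|=O_P(\sqrt{np})$. Since $EH_s(v)\ge EH_s(0)$ and $p/n\to0$,

$$\sup_{s>0}\Big|n^{-1}\inf_vH_s(v)-E\rho_s(e_1)\Big|=o_P(1).\tag{A.8}$$

The infimum is continuous in $s$, and $E\rho_s(e_1)$ is strictly decreasing. So the S-scale exists with probability tending to one, and tends to 1.

For the DPD, let $M(s)$ be the infimum of (2.2) over $b$. By (A.8), $s^\alpha\{M(s)-\Lambda(s)\}\to0$ uniformly in probability, where

$$\Lambda(s)=s^{-\alpha}\Big\{\frac{\alpha}{(1+\alpha)^{3/2}}-\frac{s}{\sqrt{s^2+\alpha}}\Big\}.$$

Up to a positive factor and an additive constant, $\Lambda(s)$ is the DPD between $N(0,1)$ and $N(0,s^2)$. It has a unique minimum at 1, with $\Lambda(1)<0$ and $\Lambda''(1)>0$. It tends to zero at infinity, and the expression in braces has a positive limit at zero. Thus $M$ has a minimizer with probability tending to one, and every minimizer tends to 1.

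In either case let $\hat s$ be a measurable choice, and let $s_n$ be a median of $\hat s$. Then $s_n\to1$. Construct $\tilde v$ for this sequence. Minimizing the right side of (A.7), with $\kappa_n=0$, shows that for every random $t\to0$,

$$\inf_vH_{s_n+t}(v)=H_{s_n+t}(\tilde v)-o_P(1)\,nt^2.\tag{A.9}$$

Put $\hat t=\hat s-s_n$.

For the DPD, let $U$ be the derivative of (2.2) in $s$, at $s=s_n$ and $Xb=\tilde v$. Then $U\to\Lambda'(1)=0$ in probability. Taylor's formula and (A.9) give

$$M(s_n+t)=M(s_n)+tU+\{\tfrac12\Lambda''(1)+o_P(1)\}t^2 .$$

Comparing $t=\hat t$ with $t=-U/\Lambda''(1)$ yields $\hat t=-\{1+o_P(1)\}U/\Lambda''(1)$.

For the S-scale, let $U=n^{-1}H_{s_n}(\tilde v)-E\rho(e_1)$. The defining equation and (A.9) give $\hat t=\{1+o_P(1)\}U/E\{e_1\rho'(e_1)\}$.

In both cases $U$ is an average of Lipschitz functions of $e_i-\tilde v_i$. By Lemma A.4 it is a $Cn^{-1/2}$-Lipschitz function of $e$, so $U=EU+O_P(n^{-1/2})$.

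Suppose $\sqrt n\,|EU|$ were unbounded. Along a subsequence, $\hat t$ would then be nonzero and of one fixed sign with probability tending to one. This is impossible, because zero is a median of $\hat t$. Hence $\hat t=O_P(n^{-1/2})$, which is (A2).

Theorem 3.1 now applies. In particular the infimum over $b$ is attained at $\hat s$, so (2.2) has a global minimizer. Finally, for $\psi_0(x)\propto xe^{-\alpha x^2/2}$,

$$\frac{E\psi_0^2}{(E\psi_0')^2}=\frac{(1+\alpha)^3}{(1+2\alpha)^{3/2}}=\Big(1+\frac{\alpha^2}{1+2\alpha}\Big)^{3/2}.\qquad\square$$

### A.8. Proof of Corollary 5.1 and Proposition 5.2

For the corollary, $m=(1+\alpha)^{-1/2}$, so Theorem 3.1 applies. By part (i), every clean residual is at most $\max_i|e_i|+o_P(1)=o_P(L_n)$ in modulus. Every outlying residual is at least $L_n-o_P(1)$ in modulus. This proves the corollary.

For the proposition, choose $\delta,M>0$ such that $\rho\le1/8$ on $[-\delta,\delta]$ and $\rho(x)\ge7/8$ for $|x|\ge M/2$. Take $p$ disjoint groups of observations. Group $j$ has $d$ observations with mean $\beta_j$ and $4d$ observations with mean $\beta_j/p$. Then $h_n\le1/d$.

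The objective separates over groups. Choose each minimizer $\hat\beta_j$ as the same odd function of the data in its group. At $\beta=0$, the $\hat\beta_j$ are then independent and symmetric.

With probability at least $e^{-Cd}$, all the last $4d$ errors of a given group lie in $[M,M+\delta]$. On this event the objective of that group is at most $3d/2$ at $b_j=Mp$. It is at least $7d/2$ whenever $|b_j|\le Mp/2$. Hence $|\hat\beta_j|>Mp/2$.

Take $p=\lceil de^{Cd}\rceil$ and let $d\to\infty$. Then $h_n\log p$ is bounded, and the number of such groups tends to infinity in probability. Condition on the moduli $|\hat\beta_j|$ and apply the Littlewood–Offord inequality of Erdős [5]. It gives

$$P\Big(\Big|\sum_j\hat\beta_j\Big|\le Mp/2\Big)\to0 .$$

For $a_n=(1,\dots,1)^T$, the denominator in Theorem 3.1(ii) is at most $\sqrt{p/d}$. The ratio therefore diverges. □

## References

[1] Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika*, **85**, 549–559.

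[2] Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS Lecture Notes–Monograph Series, **56**.

[3] Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. *Proc. Innovations in Theoretical Computer Science*, 181–190.

[4] Davies, P. L. (1990). The asymptotics of S-estimators in the linear regression model. *Ann. Statist.*, **18**, 1651–1675.

[5] Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, **51**, 898–902.

[6] Ghosh, A. and Basu, A. (2013). Robust estimation for independent non-homogeneous observations using density power divergence with applications to linear regression. *Electron. J. Stat.*, **7**, 2420–2456.

[7] Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.*, **1**, 799–821.

[8] Huber, P. J. (1984). Finite sample breakdown of M- and P-estimators. *Ann. Statist.*, **12**, 119–126.

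[9] Jana, S., Roy, S., Basu, A. and Ghosh, A. (2025). Asymptotic breakdown point analysis of the minimum density power divergence estimator under independent non-homogeneous setups. arXiv:2508.12426.

[10] Lei, L., Bickel, P. J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probab. Theory Related Fields*, **172**, 983–1079.

[11] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

[12] Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Ann. Statist.*, **17**, 382–400.

[13] Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.*, **46**, 2747–2774.

[14] Portnoy, S. (1985). Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation. *Ann. Statist.*, **13**, 1403–1417.

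[15] Rousseeuw, P. J. and Yohai, V. J. (1984). Robust regression by means of S-estimators. In *Robust and Nonlinear Time Series Analysis*, 256–272. Springer, New York.

[16] Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.*, **164**, 60–72.

[17] Smucler, E. (2016). Asymptotic statistical properties of redescending M-estimators in linear models with increasing dimension. arXiv:1612.05951.

[18] Talagrand, M. (1990). Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.*, **108**, 363–369.

[19] van Handel, R. (2018). Chaining, interpolation and convexity II: the contraction principle. *Ann. Probab.*, **46**, 1764–1805.

[20] Yohai, V. J. (1987). High breakdown-point and high efficiency robust estimates for regression. *Ann. Statist.*, **15**, 642–656.

[21] Yohai, V. J. and Maronna, R. A. (1979). Asymptotic behavior of M-estimators for the linear model. *Ann. Statist.*, **7**, 258–268.
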